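# FedProbe: Anchor-based Federated Learning of Smooth Networks at a Communication Cost Set by Network Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchor-based federated learning exchanges short feature averages often and models rarely. We ask how much model traffic such averages can replace. Consider a network with $p$ parameters whose Jacobian has Frobenius norm at most $G$ and is $\beta$-Lipschitz. It is trained with a convex, Lipschitz and smooth loss from an initial gap $\Delta$. We propose FedProbe, which uses full participation, exact local gradients and shared randomness. For arbitrary client data, it finds an $\varepsilon$-stationary point with high probability after $O(\beta\Delta/\varepsilon^2+\log(2+G^2\Delta/\varepsilon^2))$ model exchanges. All other messages are averages whose number and dimension do not depend on $p$. Earlier guarantees under these assumptions grow polynomially with $G$. For $\beta>0$ and large $p$, a variant needs only $\tilde O(p\beta\Delta/\varepsilon^2)$ bits per client, which can be less than one model. For two clients, $\Delta\ge1$, and sufficiently large $G$ and $p$, this is optimal among all protocols up to logarithmic factors. Zero-respecting methods such as FedAvg and SCAFFOLD can need exponentially more model exchanges than FedProbe.

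## I. Introduction

Federated learning (FL) trains one model on data that remain with the clients [1]. Its main expense is the repeated exchange of that model. Heterogeneous data make these exchanges hard to avoid, because a client cannot tell how its step will affect classes that it does not hold.

Ye et al. [2] added a cheap second channel. In their method FedFM, clients share *anchors*, the class averages of their features. The variant FedFM-Lite sends anchors in every round and models only occasionally, with reported savings of five to ten times. Their analysis recovers the rate of FedAvg under bounded dissimilarity and does not cover FedFM-Lite. It leaves a basic question open: **how much model traffic can anchors replace?**

We answer this question for smooth networks, taking an anchor to be any short vector of averages over the data. The training objective has smoothness at most $L=G^2+\beta$. The first term measures how strongly the outputs respond to the parameters. The second is the *curvature of the network*, which measures how far it is from linear in its parameters. For wide networks, $\beta$ can be far smaller than $G^2$ [3]. We show that anchors can absorb the first term, up to a logarithm, however the data are divided. In the worst case, no protocol avoids the second.

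The contributions are the following.

1. We propose FedProbe. It needs $O(\beta\Delta/\varepsilon^2)$ model exchanges plus a logarithmic term, with no assumption on heterogeneity (Theorem 1).
2. With $C$ classes and $q$ outputs, a class-wise mode uses anchors of only $\tilde O(Cq)$ numbers. The price is that $\beta$ becomes $\beta+\sigma^2$, where $\sigma^2$ is the within-class variance of the Jacobian. Differences between class means enter the number of model exchanges only logarithmically.
3. For $\beta>0$ and large $p$, FedProbe-Lite uses $\tilde O(\beta\Delta/\varepsilon^2)$ bits per parameter and client, even when this quantity is below one (Theorem 2).
4. For two clients, $\Delta\ge1$, and large $G$ and $p$, this cost is optimal up to logarithms (Theorem 3). We also separate FedProbe exponentially from zero-respecting methods (Theorem 4).

FedProbe is a new algorithm, and these results are not guarantees for FedFM-Lite itself.

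Section II discusses earlier work, and Section III gives the notation and motivation. Sections IV and V present and analyze FedProbe. Section VI gives the variant and Section VII the lower bounds. Proofs are in the Appendix.

## II. Related Work

### A. Model-Level Correction

FedProx [4] and SCAFFOLD [5] correct local training in parameter space. If the clients' Hessians differ by at most $\delta$, then $O(1+\delta\Delta/\varepsilon^2)$ rounds suffice, and this is optimal for zero-respecting methods [6]. When clients hold different classes, $\delta$ can be of order $G^2$. Accelerated proximal and prox-linear methods need $\tilde O(\sqrt{L\beta}\,\Delta/\varepsilon^2)$ gradients when $\beta\Delta\ge\varepsilon^2$ [7], [8]. In FL, each gradient costs a model exchange. We borrow the linearized proximal step from this literature, and the use of the Moreau envelope as a potential from [9].

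### B. Feature-Level and Sketched Communication

FedProto [10] and FedFM [2] exchange class means. TCT [11] linearizes the network once and then runs a federated convex solver. CORE [12] sends gradients projected on shared random vectors. Its cost is dimension-free for linear models, while its nonconvex improvement requires a Lipschitz Hessian with small trace norm. We require neither condition.

The closest technique is *dual random projection* [13], [14], which was used for distributed estimation in [15]. It solves a convex linear problem in a random sketch and recovers the full solution from the dual variables. Our model update is such a recovery. We show that a single recovery contracts toward the proximal point of the *nonlinear* objective. We also show that the sketch only has to resolve the class means, at the price of the term $\sigma^2$.

### C. Lower Bounds

The lower bounds in [6], [16], [17] that are relevant here restrict the vectors an algorithm may form. FedProbe falls outside these restrictions, so we prove its near-optimality against unrestricted protocols. Theorem 4 adapts the path construction of [16].

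**Table I.** Model exchanges under Assumptions 1–3 when $\beta\Delta\ge\varepsilon^2$.

| Method | Model exchanges |
|---|---|
| Distributed gradient descent | $O(L\Delta/\varepsilon^2)$ |
| Similarity-based [6] | $O(1+\delta\Delta/\varepsilon^2)$, with $\delta$ up to order $L$ |
| Accelerated proximal [7], [8] | $\tilde O(\sqrt{L\beta}\,\Delta/\varepsilon^2)$ |
| FedProbe, full mode | $O(\beta\Delta/\varepsilon^2+\log(L/\beta))$ |

## III. Preliminaries

### A. Notations

There are $K$ clients and finitely many samples $(x_i,c_i)$, each held by one client. The labels lie in $\{1,\dots,C\}$. The samples have weights $\alpha_i>0$ that sum to one. A network maps $w\in\mathbb R^p$ and an input $x$ to $f(w,x)\in\mathbb R^q$. The objective is

$$F(w)=\sum_i\alpha_i\,\ell(f(w,x_i),c_i).$$

We call $w$ *$\varepsilon$-stationary* if $\|\nabla F(w)\|\le\varepsilon$.

Let $\mathcal H$ be the space of arrays $u=(u_i)$ with $u_i\in\mathbb R^q$, equipped with $\langle u,u'\rangle=\sum_i\alpha_i\langle u_i,u_i'\rangle$. Write $f(w)=(f(w,x_i))_i$ and $h(u)=\sum_i\alpha_i\ell(u_i,c_i)$. Let $J(w):\mathbb R^p\to\mathcal H$ be the Jacobian of $f$. Then

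$$F=h\circ f,\qquad \nabla h(u)=(\nabla\ell(u_i,c_i))_i,\qquad \nabla F(w)=J(w)^*\nabla h(f(w)).$$

Each client stores only its own entries of an array. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

FedProbe uses an orthogonal projection $\Pi$ of $\mathcal H$, in one of two modes.

- In **class mode**, $\Pi$ replaces each entry by the weighted average over its class. The total weight of each class is public.
- In **full mode**, $\Pi$ is the identity.

Put $M=\Pi J$ and $N=J-M$, and let $\sigma\ge\sup_w\|N(w)\|$. In full mode we take $\sigma=0$.

In an *exchange*, every client uploads a vector and the server broadcasts the sum. A *model exchange* has dimension $p$. An *anchor exchange* has a dimension independent of $p$. Random bits are shared. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters, including $p$, and in the reciprocals of the nonzero ones.

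### B. Motivation

Where the Hessian of $F$ exists, it is the sum of $J^*(\nabla^2h)J$ and a term of norm at most $\beta$. Two features of the first term guide the design.

**Stiff directions differ across clients.** This term can have norm $G^2$, and its leading directions reflect the class structure of the data [18]. A client that lacks a class may therefore lack the directions that limit the step size.

**Stiff directions are few but long.** At most $G^2/\rho$ eigenvalues of $J^*J$ exceed $\rho$, but sending one eigenvector costs as much as sending a model. A client, however, only needs to know how its own outputs will change after a joint step. It can learn this from averaged responses to shared random directions.

## IV. Methodology

### A. Optimization Problem

Given a center $\bar w$, FedProbe aims at a proximal point

$$\hat w\in\arg\min_v\;F(v)+\frac\rho2\|v-\bar w\|^2. \tag{1}$$

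This point satisfies

$$\hat w=\bar w-\rho^{-1}J(\hat w)^*\hat\lambda,\qquad \hat\lambda=\nabla h(f(\hat w)). \tag{2}$$

The step size $1/\rho$ will not depend on $G$. We estimate the residuals $\hat\lambda$ through anchors and then spend one model exchange on (2). Below, $J,M,N$ are evaluated at the current model $w$.

*a) Optimizing the residuals.* Draw a probe matrix $\Xi\in\mathbb R^{p\times d}$ with independent uniform entries $\pm1/\sqrt d$. Given the previous residuals $\lambda^-$, let $z^*$ minimize

$$\psi(z)=h(f(w)+M\Xi z)+\langle\lambda^-,N\Xi z\rangle+\frac\rho2\|z-\Xi^\top(\bar w-w)\|^2 \tag{3}$$

over $\mathbb R^d$. The new residuals are $\lambda=\nabla h(f(w)+u)$, where $u$ approximates $M\Xi z^*$. We call this one *pass*.

*b) Optimizing the model.* After several passes, set

$$w^+=\bar w-\rho^{-1}J^*\lambda. \tag{4}$$

The vector $\Xi z$ is never added to the model. It is about $\sqrt{p/d}$ times longer than $z$, and the linearization would fail at that distance.

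### B. Federated Implementation

*Step 1: Anchor updating.* The parties minimize (3) by accelerated gradient descent, using

$$\nabla\psi(z)=\Xi^\top J^*\Big[\lambda^-+\Pi\big(\nabla h(f(w)+\Pi J\Xi z)-\lambda^-\big)\Big]+\rho\big(z-\Xi^\top(\bar w-w)\big). \tag{5}$$

In class mode, each of the two applications of $\Pi$ is an exchange of $Cq$ class averages. The first, $\Pi J\Xi z$, is the derivative of the FedFM anchors of $f$ in the direction $\Xi z$. In full mode, both applications are free. In either mode, applying $\Xi^\top J^*$ is one exchange of a $d$-dimensional average over the samples.

*Step 2: Model updating.* Each client backpropagates its entries of $\lambda$ once. One model exchange gives $J^*\lambda$, and hence (4).

> **Algorithm 1: FedProbe**
>
> Round$(\bar w,w)$: set $\lambda=\nabla h(f(w))$, perform $S$ passes with fresh probes, and return (4).
>
> 1. For $t=0,1,\dots,\lfloor96T\rfloor$, set $w^{t+1}=\text{Round}(w^t,w^t)$. Stop as soon as $\|w^{t+1}-w^t\|\le\varepsilon/(4\rho)$.
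> 2. For the last index $t$, set $\bar w=w=w^t$. Repeat $w\leftarrow\text{Round}(\bar w,w)$ a total of $S$ times, and return $w$.

### C. Further Discussions

*1) Communication cost.* Neither $\Xi$ nor any per-sample array is transmitted. Anchors may be exchanged many times per model exchange, as in FedFM-Lite.

*2) Privacy.* The server needs only sums over clients, so secure aggregation can be used. We make no formal privacy claim.

## V. Convergence Analysis

**Assumption 1** (Loss). *Each $\ell(\cdot,c)$ is convex and $1$-Lipschitz, with a $1$-Lipschitz gradient.*

**Assumption 2** (Network). *For all $w,w'$, we have $\|J(w)\|_F\le G$ and $\|J(w)-J(w')\|\le\beta\|w-w'\|$.*

**Assumption 3** (Initial gap). *$F(w^0)-\inf F\le\Delta$, where $\Delta>0$.*

Rescaling the loss and the outputs reduces any convex, Lipschitz and smooth loss to Assumption 1. This includes cross-entropy. The constants are known to the algorithm, and there is no dissimilarity assumption. Set

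$$\rho=1024(\beta+\sigma^2)+\frac{\varepsilon^2}{\Delta},\qquad \kappa=1+\frac{G^2}{\rho},\qquad T=\frac{\rho\Delta}{\varepsilon^2},$$

$$S=\lceil\log_2\kappa\rceil+1,\qquad \nu=\frac{\varepsilon}{100\rho\kappa}.$$

Let $r=\kappa$ in full mode and $r=\min\{\kappa,Cq\}$ in class mode.

The first lemma is the known covariance estimation bound [19], [20, Sec. 9.2], applied to the image of a random sign vector under $A$.

**Lemma 1.** *Let $A$ map $\mathbb R^p$ linearly to a Euclidean space, with $\|A\|\le2$ and $\|A\|_F^2\le k$. For $u\ge1$, with probability at least $1-2e^{-u}$,*

$$\|A(\Xi\Xi^\top-I)A^*\|=O\Big(\sqrt{(k+u)/d}+(k+u)/d\Big).$$

The second lemma is the central step. Its contraction factor does not depend on $G$ or on how the data are divided.

**Lemma 2.** *Let Assumptions 1–3 hold and let $\zeta\in(0,1)$. Let $\hat w$ satisfy (1), and suppose that $D=\|w-\hat w\|\le\sqrt{2\Delta/\rho}$. Let $d$ be at least a large absolute constant times $r+\log(2S/\zeta)$. Then Round$(\bar w,w)$ can be run with one model exchange and $O(\sqrt\kappa\log^2(2\kappa T))$ anchor exchanges, on numbers of $\tilde O(1)$ bits, so that with probability at least $1-\zeta$,*

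$$\|w^+-\hat w\|\le D/4+4\nu.$$

**Theorem 1 (Model exchanges under arbitrary heterogeneity).** *Let Assumptions 1–3 hold, let $\varepsilon>0$ and $\zeta\in(0,1)$, and let the samples be divided among the clients in any way. For a suitable $d=O(r+\log(2\kappa T/\zeta))$, FedProbe uses at most*

$$96T+S+1=O\left(\frac{(\beta+\sigma^2)\Delta}{\varepsilon^2}+\log\Big(2+\frac{G^2\Delta}{\varepsilon^2}\Big)\right)$$

*model exchanges, where $\sigma=0$ in full mode. Each is accompanied by $O(\sqrt\kappa\log^2(2\kappa T))$ anchor exchanges. These have dimension $d$ in full mode and at most $\max\{d,Cq\}$ in class mode. With probability at least $1-\zeta$, the output satisfies*

$$\|\nabla F(w)\|\le\varepsilon,\qquad F(w)\le F(w^0)+\Delta,\qquad\|w-w^0\|\le200\,T\Delta/\varepsilon.$$

In full mode with $\beta\Delta\ge\varepsilon^2$, the total number of exchanges of both kinds is $\tilde O(\sqrt{L\beta}\,\Delta/\varepsilon^2)$. Up to logarithms, FedProbe therefore synchronizes no more often than the accelerated methods in Table I. It sends a model only once in about $\sqrt{L/\beta}$ synchronizations.

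For example, take $f(w,x)=m^{-1/2}\sum_{j=1}^m\pm\phi(\langle w_j,x\rangle)$ with fixed signs, $\|x\|\le1$ and $|\phi'|,|\phi''|\le1$. Then $G=1$ and $\beta=m^{-1/2}$ are valid constants. Once $m\ge\Delta^2/\varepsilon^4$, the full mode needs only $O(\log(2+\Delta/\varepsilon^2))$ model exchanges, on any data.

**Corollary 1 (Global convergence).** *Suppose in addition that $\|\nabla F(w)\|^2\ge2\mu(F(w)-\inf F)$ whenever $F(w)-\inf F\le2\Delta$, for a known $\mu>0$. With probability at least $1-j\zeta$, restarted FedProbe reaches a gap of at most $2^{-j}\Delta$ after*

$$O\Big(j\big[(\beta+\sigma^2)/\mu+\log(2+G^2/\mu)\big]\Big)$$

*model exchanges.*

If $\beta=O(\mu)$, the full mode thus depends only logarithmically on the condition number $G^2/\mu$ in its model exchanges.

## VI. An Efficient Variant: FedProbe-Lite

Put $\tau=\beta\Delta/\varepsilon^2$. When $\tau$ is small, even one model exchange is more than is needed. For a large absolute constant $c_1$, let

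$$p'=\big\lceil c_1\big(p\tau+G^2/\varepsilon^2+\log(2/\zeta)\big)\big\rceil.$$

If $p'\ge p$, FedProbe-Lite runs FedProbe in full mode. Otherwise it draws a shared uniform matrix $\Theta\in\{\pm1/\sqrt{p'}\}^{p\times p'}$. It runs the full mode on the network $z\mapsto f(w^0+\Theta z)$, from $z=0$ and with accuracy $\varepsilon/4$. It then returns $w^0+\Theta z$.

**Theorem 2 (Total communication).** *Under Assumptions 1–3 with $\beta>0$, FedProbe-Lite returns an $\varepsilon$-stationary point of $F$ with probability at least $1-\zeta$. The number of bits that each client sends and receives is*

$$\tilde O\Big(p\tau+(1+\tau)(1+G^2/\beta)^{3/2}+G^2/\varepsilon^2\Big).$$

For the two-layer example with input dimension $n$ and fixed $\varepsilon,\Delta$, this is $\tilde O(n\sqrt m+m^{3/4})$ bits. The model itself has $mn$ parameters.

## VII. Lower Bounds

### A. Arbitrary Protocols

A protocol may use shared randomness, any number of rounds and unlimited computation. The server must output a model.

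**Theorem 3.** *Let $\beta>0$, $\Delta\ge1$ and $G^2\ge\max\{\beta\Delta,144\varepsilon^2\}$, and let $p$ be sufficiently large in terms of $\tau$. There are a network with the logistic loss and a family of two-client datasets, all satisfying Assumptions 1–3, with the following property. Any protocol that finds an $\varepsilon$-stationary point with probability at least $2/3$ on every dataset of the family uses $\Omega(p\tau)$ bits in the worst case.*

Theorems 2 and 3 together determine the cost.

**Corollary 2.** *Fix $\beta,\Delta,G,\varepsilon$ as in Theorem 3. For all sufficiently large $p$, the worst-case two-client communication complexity under Assumptions 1–3 is $\tilde\Theta(p\beta\Delta/\varepsilon^2)$ bits.*

### B. Model-Level Methods

A method is *zero-respecting* if it starts at $0$ and a party makes a coordinate nonzero only after seeing it nonzero in a local gradient or a received message. Any amount of local training is allowed between rounds. Started at $0$, FedAvg, FedProx and SCAFFOLD are of this kind, and each of their rounds exchanges a model.

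**Theorem 4.** *Let $\Delta\le1$, $C=\lfloor(G^2\Delta/(16\varepsilon^2))^{1/3}\rfloor\ge2$ and $p\ge C$. There is a linear model with a Huber loss and two clients with disjoint classes that satisfies Assumptions 1–3 with $\beta=\sigma=0$. On this problem, every zero-respecting method needs at least $C$ rounds to find an $\varepsilon$-stationary point. FedProbe needs $O(\log C)$ model exchanges in either mode.*

## VIII. Conclusion

For large smooth networks, anchors can replace all model traffic except a logarithmic term and a part proportional to the curvature of the network. In the setting of Corollary 2, the resulting cost in bits is optimal up to logarithms.

The results are theoretical and require global smoothness, full participation and exact local gradients. The anchor traffic can dominate at moderate $p$, and the networks in Theorem 3 are worst-case constructions. We do not claim that the term $\sigma^2$, the anchor traffic, or the dependence of the total cost on $K$ is optimal.

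## Appendix

Throughout, $O(\cdot)$ hides absolute constants. Assumptions 1 and 2 give

$$\|\nabla h\|\le1,\qquad\|\nabla h(u)-\nabla h(u')\|^2\le\langle\nabla h(u)-\nabla h(u'),u-u'\rangle, \tag{6}$$

$$\|f(w+v)-f(w)-J(w)v\|\le\tfrac\beta2\|v\|^2. \tag{7}$$

Moreover, $\nabla F$ is Lipschitz with constant $G^2+\beta\le\rho\kappa$.

### A. Proof of Lemma 2

Let $\eta=1/32$, so that $\beta\le\eta^2\rho$ and $\sigma\le\eta\sqrt\rho$. Define a norm on $\mathcal H$ by

$$\|\delta\|_\star=\rho^{-1}\big(\rho\|\delta\|^2+\|M^*\delta\|^2\big)^{1/2}.$$

It satisfies

$$\|M^*\delta\|\le\rho\|\delta\|_\star,\qquad\|N^*\delta\|\le\eta\rho\|\delta\|_\star,\qquad\|\delta\|_\star\le\sqrt{\kappa/\rho}\,\|\delta\|. \tag{8}$$

Write $v=\hat w-w$ and $\hat J=J(\hat w)$.

*The probe event.* Consider a pass with input $\lambda^-$, and let $x^-=\|\lambda^--\hat\lambda\|_\star$. Define

$$a=\bar w-w-\rho^{-1}(M^*\hat\lambda+N^*\lambda^-).$$

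By (2), $a-v=\rho^{-1}(\hat J-J)^*\hat\lambda-\rho^{-1}N^*(\lambda^--\hat\lambda)$. Hence

$$\|a-v\|\le\eta^2D+\eta x^-. \tag{9}$$

The operator $A=(\rho I+MM^*)^{-1/2}M$ has $\|A\|\le1$ and $\|A\|_F^2\le\min\{G^2/\rho,\operatorname{rank}M\}\le r$. Both $A$ and $a$ are fixed before $\Xi$ is drawn. Apply Lemma 1 to $A$ with the extra row $a^\top/\|a\|$, omitted if $a=0$.

For every $\delta$, we have $M^*\delta=A^*\delta'$ with $\delta'=(\rho I+MM^*)^{1/2}\delta$ and $\|\delta'\|=\rho\|\delta\|_\star$. Thus, with probability at least $1-\zeta/S$, the matrix $E=\Xi\Xi^\top-I$ satisfies, for all $\delta$,

$$|\langle M^*\delta,EM^*\delta\rangle|\le\eta\rho^2\|\delta\|_\star^2,\quad|\langle M^*\delta,Ea\rangle|\le\eta\rho\|\delta\|_\star\|a\|,\quad|\langle a,Ea\rangle|\le\eta\|a\|^2. \tag{10}$$

By a union bound, we may assume (10) in all $S$ passes.

*One pass.* Let $\lambda^*=\nabla h(f(w)+M\Xi z^*)$, $\delta=\lambda^*-\hat\lambda$ and $x=\|\delta\|_\star$. The condition $\nabla\psi(z^*)=0$ reads

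$$z^*=\Xi^\top(a-\rho^{-1}M^*\delta). \tag{11}$$

By (7), $f(\hat w)=f(w)+Mv+Nv+e$ with $\|e\|\le\beta D^2/2$. By (6),

$$\|\delta\|^2\le\langle\delta,\;M\Xi z^*-Mv-Nv-e\rangle.$$

Substituting (11) and using $\|\delta\|\le2$ gives

$$\|\delta\|^2+\rho^{-1}\|\Xi^\top M^*\delta\|^2\le\langle M^*\delta,\,Ea+a-v\rangle-\langle N^*\delta,v\rangle+\beta D^2.$$

Divide by $\rho$ and apply (8)–(10):

$$(1-\eta)x^2\le x\big(\eta\|a\|+\|a-v\|+\eta D\big)+\eta^2D^2\le\eta x\,(2.04D+1.04x^-)+\eta^2D^2.$$

Solving this quadratic inequality gives $x\le4\eta D+2\eta x^-$.

We solve (3) accurately enough that

$$\|u-M\Xi z^*\|\le\nu\sqrt{\rho/\kappa}. \tag{12}$$

By (8), the computed residuals then satisfy

$$\|\lambda-\hat\lambda\|_\star\le D/8+x^-/16+\nu.$$

*The model update.* Before the first pass, $\|\lambda-\hat\lambda\|\le GD$, so $\|\lambda-\hat\lambda\|_\star\le\kappa D$. Since $16^S\ge16\kappa$, after $S$ passes we have

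$$\|\lambda-\hat\lambda\|_\star\le\tfrac{16}{15}(D/8+\nu)+D/16\le D/5+2\nu.$$

Subtract (2) from (4), allowing a rounding error of norm $\nu$ in $w^+$. By (8),

$$\|w^+-\hat w\|\le(1+\eta)(D/5+2\nu)+\eta^2D+\nu\le D/4+4\nu.$$

*The cost of (12).* By (8) and (10), $\|M\Xi\|^2\le2\rho\kappa$. Thus $\psi$ is $\rho$-strongly convex and $3\rho\kappa$-smooth. Start accelerated gradient descent at $0$, with gradient errors of norm at most $e_0$. By [21, Prop. 4], its iterates satisfy

$$\|z_k-z^*\|\le\sqrt{6\kappa}\,\big(1-(3\kappa)^{-1/2}\big)^{k/2}\|z^*\|+2ke_0/\rho.$$

By (9)–(11), $\|z^*\|\le2\|a\|+2x=O(\kappa(D+\nu))$. The hypothesis on $D$ says that $D\le100\kappa\nu\sqrt{2T}$. So $k=O(\sqrt\kappa\log(2\kappa T))$ steps with $e_0=\rho\nu/(16\kappa k)$ give $\|z_k-z^*\|\le\nu/(4\kappa)$. This uses at most half of the tolerance in (12), leaving the rest for rounding $u$. Each step costs at most three anchor exchanges, and there are $S$ passes.

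Finally, transmit class averages in the orthonormal basis formed by the normalized class indicators. Their rounding errors lie in the range of $\Pi$, so (5) amplifies them by at most $\|M\Xi\|$. All required precisions are therefore inverse polynomial in the parameters. Since $\|\Xi\|\le\sqrt p$, all uploaded values are polynomially bounded when (10) holds, and we clip them otherwise. Thus $\tilde O(1)$ bits per number suffice. ∎

### B. Proofs of Theorem 1 and Corollary 1

Apply Lemma 2 to each round with failure probability $\zeta/(96T+S+1)$, and assume that no round fails. Let $F_\rho(\bar w)$ denote the minimum value in (1), so that $\inf F\le F_\rho\le F$. Let $\hat w^t$ be the proximal point of $w^t$, and let $D_t=\|\hat w^t-w^t\|$.

As long as $F_\rho(w^t)\le F(w^0)$, we have

$$\tfrac\rho2D_t^2=F_\rho(w^t)-F(\hat w^t)\le\Delta,$$

so Lemma 2 applies.

Suppose that the first loop does not stop at $t$. Then $\frac54D_t+4\nu>\varepsilon/(4\rho)$. This gives $D_t>\varepsilon/(6\rho)$ and $4\nu\le D_t/4$. Hence $\|w^{t+1}-\hat w^t\|\le D_t/2$, and

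$$F_\rho(w^{t+1})\le F(\hat w^t)+\tfrac\rho8D_t^2=F_\rho(w^t)-\tfrac38\rho D_t^2\le F_\rho(w^t)-\frac{\varepsilon^2}{96\rho}.$$

So $F_\rho(w^t)\le F(w^0)$ holds by induction, and at most $96T$ rounds fail the stopping test.

At the stopping index, $\frac34D_t\le\varepsilon/(4\rho)+4\nu$. Thus $\|\nabla F(\hat w^t)\|=\rho D_t\le0.39\varepsilon$. In the second loop, the distance to $\hat w^t$ stays at most $\max\{D_t,6\nu\}$, so Lemma 2 still applies. After $S$ rounds,

$$\|w-\hat w^t\|\le4^{-S}D_t+\tfrac{16}3\nu\le\frac{\varepsilon}{2\rho\kappa}.$$

Since $F$ is $\rho\kappa$-smooth, $\|\nabla F(w)\|\le\varepsilon$ and $F(w)\le F(\hat w^t)+\varepsilon^2/\rho\le F(w^0)+\Delta$.

Every $D_t$ is at most $\sqrt2\Delta/\varepsilon$, and $\nu\le\Delta/(100\varepsilon)$. Each round of the first loop, and the second loop as a whole, therefore moves the model by at most $2\Delta/\varepsilon$. This gives $\|w-w^0\|\le200T\Delta/\varepsilon$ and proves Theorem 1.

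For Corollary 1, run stage $i$ with gap bound $\Delta_i=2^{-i}\Delta$ and accuracy $\varepsilon_i=\sqrt{\mu\Delta_i}$. Its output has gap at most $2\Delta_i$. The additional hypothesis then improves this to $\varepsilon_i^2/(2\mu)=\Delta_{i+1}$. ∎

### C. Proof of Theorem 2

By Theorem 1, the full mode uses $\tilde O(T(p+\kappa^{3/2}))$ bits per client, with $T=O(1+\tau)$ and $\kappa\le1+G^2/\beta$. If $p'\ge p$, then $p(1+\tau)=O(p')$ and the claim follows.

Suppose that $p'<p$, and write $J_0=J(w^0)$. Apply Lemma 1 to $A=I$ and to $A=(\varepsilon^2I+J_0J_0^*)^{-1/2}J_0$. With probability at least $1-\zeta/2$,

$$\|\Theta\|^2\le\theta:=c_2\,p/p',\qquad\|\Theta^\top J_0^*\lambda\|^2\ge\tfrac{31}{32}\|J_0^*\lambda\|^2-\tfrac{\varepsilon^2}{32}\quad\text{for all }\|\lambda\|\le1. \tag{13}$$

Here $c_2\ge1$ is absolute and does not depend on $c_1$.

The restricted network satisfies Assumptions 2 and 3 with $G'=G\sqrt\theta$, $\beta'=\beta\theta$ and the same $\Delta$. Also $\beta'\le(c_2/c_1)\varepsilon^2/\Delta$. For large $c_1$, its parameters satisfy $T'\le2$ and $\kappa'\le1+G^2/\beta$. The cost is therefore $\tilde O(p'+(1+G^2/\beta)^{3/2})$, as claimed.

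Apply Theorem 1 with failure probability $\zeta/2$. Its output has $\|z\|\le1600\Delta/\varepsilon$. With $w=w^0+\Theta z$ and $\lambda=\nabla h(f(w))$, it also satisfies $\|\Theta^\top J(w)^*\lambda\|\le\varepsilon/4$. For large $c_1$,

$$\sqrt\theta\,\|J(w)-J_0\|\le\beta'\|z\|\le\varepsilon/4.$$

So $\|\Theta^\top J_0^*\lambda\|\le\varepsilon/2$, and (13) gives $\|J_0^*\lambda\|\le0.54\varepsilon$. Since $\theta\ge1$, we obtain $\|\nabla F(w)\|\le0.54\varepsilon+\varepsilon/4<\varepsilon$. ∎

### D. Proof of Theorem 3

Take $w^0=0$ and write $\operatorname{sp}(u)=\log(1+e^u)$. Let $H_R(v)$ be the Huber function. It equals $\|v\|^2/2$ for $\|v\|\le R$ and $R\|v\|-R^2/2$ otherwise. Its gradient is the projection onto the ball of radius $R$.

**Case 1: $\tau$ is at most an absolute constant.** Both clients hold one input $a\in\{\pm1/\sqrt p\}^p$, with loss $\operatorname{sp}$. Let $R=8\varepsilon/\beta$ and

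$$f(w,a)=\Delta/4-4\varepsilon\langle a,w\rangle+\beta H_R(w).$$

This function is $12\varepsilon$-Lipschitz and $\beta$-smooth. The initial gap is at most $\operatorname{sp}(\Delta/4)\le\Delta$.

Let $w$ be $\varepsilon$-stationary. If $f(w,a)\ge0$, then $\|\beta\nabla H_R(w)-4\varepsilon a\|\le2\varepsilon$. Hence $w\ne0$ and $\langle a,w\rangle\ge\frac{\sqrt3}2\|w\|$.

If $f(w,a)<0$, then $0<\|w\|\le R$, because $\beta H_R(w)\ge4\varepsilon\|w\|$ outside that ball. Therefore

$$4\varepsilon\langle a,w\rangle\ge\Delta/4+\beta\|w\|^2/2\ge\sqrt{\beta\Delta/2}\,\|w\|.$$

In both cases $\langle a,w/\|w\|\rangle\ge t$, where $t^2=\min\{3/4,\tau/32\}$. For fixed $w$ and uniform $a$, this has probability at most $e^{-pt^2/2}$ by Hoeffding's inequality. A protocol with $B$ bits and fixed coins has at most $2^B$ outputs. Thus $2^Be^{-pt^2/2}\ge2/3$, which gives $B=\Omega(p\tau)$ for large $p$.

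**Case 2: $\tau$ exceeds a large absolute constant.** We use the set disjointness theorem [22], [23]. Suppose that two parties hold subsets of an $m$-element set with at most one common element. Deciding whether there is one, with public coins and error at most $1/3$, takes $\Omega(m)$ bits.

Client 1 will hold sets $X_1,\dots,X_n\subseteq[Q]$, and client 2 will hold $Y_1,\dots,Y_n\subseteq[Q]$. Here $Q=\lfloor p/12\rfloor$, and $n=\Theta(\tau)$ is fixed below.

*Construction.* A greedy choice in $\{\pm1/\sqrt m\}^m$, with Hoeffding's inequality, gives at least $e^{m/8}$ unit vectors at mutual distance at least $1$. Choose such vectors $a_X\in\mathbb R^{6Q}$ for $X\subseteq[Q]$, and $v_1,\dots,v_Q\in\mathbb R^{\lceil8\ln Q\rceil}$.

The variables are $z\in\mathbb R^{6Q}$ and, for each $j\le n$, a vector $y_j\in\mathbb R^{\lceil8\ln Q\rceil}$ and a scalar $s_j$. For large $p$ they fit into $\mathbb R^p$, and the other coordinates are unused. The vector $y_j$ will name an element of $X_j\cap Y_j$, and $s_j$ will record that it does. The register $z$ will carry $X_j$ for the first unfinished block.

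Let $H=H_3$ and $b(v)=(1-4\|v\|^2)_+^3$. Fix bounded $C^2$ functions $g,\chi$ with bounded first and second derivatives such that:

- $g(t)=t$ on $[-3,3]$, and $0\le g'\le1$;
- $0\le\chi\le1$, with $\chi=1$ on $(-\infty,5/4]$ and $\chi=0$ on $[3/2,\infty)$.

Define

$$U_j=\sum_{i\in X_j}b(y_j-v_i),\qquad V_j=\sum_{i\in Y_j}b(y_j-v_i),\qquad\omega_j=\chi(s_j)\,\chi\Big(1+\sum_{i<j}\chi(s_i)\Big).$$

Let $m_j(X)=\min(X\cap Y_j)$, or $1$ if this set is empty. For a small absolute constant $\gamma>0$, put

$$\varphi_1=\sum_j\Big[H(s_j)-g(s_j)U_j+\tfrac12U_j^2+\gamma^2H(y_j)\Big]+\gamma\Big[H(z)-\sum_j\omega_j\,g(\langle a_{X_j},z\rangle)\Big],$$

$$\varphi_2=\sum_j\Big[\tfrac12V_j^2-g(s_j)V_j\Big]-\gamma^2\sum_j\omega_j\sum_Xb(z-a_X)\,g(\langle v_{m_j(X)},y_j\rangle).$$

Each $\varphi_k$ depends only on the sets of client $k$.

*Regularity.* Bumps around distinct codewords are never nonzero at the same point. So each term of the block-separable sums has a bounded, $O(1)$-Lipschitz gradient. The factors multiplying $\omega_j$ are bounded, as are their first two derivatives.

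If $\sum_{i<j}\chi(s_i)>1/2$, then $\omega_j$ vanishes in a neighborhood. The remaining indices form an initial segment on which $\sum_i\chi(s_i)\le3/2$. Since $\chi\ge0$ has a bounded second derivative, $(\chi')^2=O(\chi)$. For a direction $\dot s$ of norm at most one, Cauchy–Schwarz therefore gives, on this segment,

$$\sum_i|\chi'(s_i)\dot s_i|=O(1),\qquad\sum_i|\chi''(s_i)|\dot s_i^2=O(1).$$

The product rule now gives $\sum_j(|\omega_j|+|\dot\omega_j|+|\ddot\omega_j|)=O(1)$, where dots denote derivatives in this direction. Hence there is an absolute $c_3$ such that $\nabla\varphi_k$ is $c_3$-Lipschitz, $\|\nabla\varphi_k\|\le c_3\sqrt n$ and $\varphi_k\ge-c_3n$. Also $\varphi_k(0)=0$.

*Decoding.* Let $\varphi=\varphi_1+\varphi_2$. Let $\mathcal O_j$ be the union of the open balls of radius $1/2$ around the $v_i$ with $i\in X_j\cap Y_j$.

**Claim.** *Suppose that $|X_j\cap Y_j|=1$ for $j<k$, and that $X_k\cap Y_k\ne\emptyset$. If $\|\nabla\varphi\|\le\gamma^3$, then $y_k\in\mathcal O_k$.*

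First,

$$\partial_{s_j}\varphi=H'(s_j)-g'(s_j)(U_j+V_j)+O(\gamma),$$

and the last term vanishes unless $s_j\in(5/4,3/2)$. Thus $|H'(s_j)|\le2+O(\gamma)<3$, so $|s_j|<3$. It follows that $r_j=s_j-U_j-V_j$ is $O(\gamma)$. It is at most $\gamma^3$ in absolute value when $s_j\notin(5/4,3/2)$.

Next,

$$\nabla_{y_j}\varphi=-r_j\nabla(U_j+V_j)-\nabla(U_jV_j)+\gamma^2\Big[\nabla H(y_j)-\omega_j\sum_Xb(z-a_X)\,g'(\langle v_{m_j(X)},y_j\rangle)\,v_{m_j(X)}\Big], \tag{14}$$

where $U_jV_j=\sum_{i\in X_j\cap Y_j}b(y_j-v_i)^2$.

Suppose that $s_j\in(5/4,3/2)$. Then $U_j+V_j>1$, so $y_j\in\mathcal O_j$ and $U_j=V_j\in[0.55,0.8]$. There $\|\nabla(U_jV_j)\|$ is at least a positive absolute constant, while the other terms of (14) are $O(\gamma)$. This is impossible for small $\gamma$. So for every $j$ we have $\chi(s_j)\in\{0,1\}$ and $|r_j|\le\gamma^3$. In particular, $\chi(s_j)=0$ implies $y_j\in\mathcal O_j$.

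If $\chi(s_k)=0$, the claim follows. Otherwise let $j\le k$ be the first index with $\chi(s_j)=1$. Then $\omega_j=1$ and all other $\omega_i$ vanish. We use the following fact, valid for a unit vector $v$ and $t\le1$:

$$\|\nabla H(y)-g'(\langle v,y\rangle)v\|\le t\quad\Longrightarrow\quad\|y-v\|\le t. \tag{15}$$

Indeed, the hypothesis gives $\|\nabla H(y)\|\le2$, so $\nabla H(y)=y$ and $g'(\langle v,y\rangle)=1$.

Applying (15) to $\gamma^{-1}\nabla_z\varphi$ gives $z=a_{X_j}+O(\gamma)$. With $v=v_{m_j(X_j)}$, equation (14) then becomes

$$-\gamma^{-2}\nabla(U_jV_j)+\nabla H(y_j)-g'(\langle v,y_j\rangle)v=O(\gamma). \tag{16}$$

If $y_j\notin\mathcal O_j$, the first term vanishes. Then (15) gives $y_j=v+O(\gamma)\in\mathcal O_j$, a contradiction. So $y_j\in\mathcal O_j$.

It remains to exclude $j<k$. In that case $\mathcal O_j$ is the single ball around $v$. On this ball, $-\nabla(U_jV_j)$ is a nonnegative multiple of $y_j-v$, and the other two terms of (16) sum to $y_j-v$. Hence $y_j=v+O(\gamma)$ and $s_j=2+O(\gamma^2)$. This contradicts $\chi(s_j)=1$ and proves the claim.

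*Scaling.* Set

$$t=\frac{4c_3\varepsilon}{\beta\gamma^3},\qquad n=\Big\lfloor\frac{\gamma^6\tau}{32c_3^2}\Big\rfloor,\qquad f_k(w)=\frac{\beta t^2}{c_3}\varphi_k(w/t).$$

Then $f_k$ is $\beta$-smooth, $\|\nabla f_k\|^2\le\beta\Delta/2$ and $f_k\ge-\Delta/2$.

Each client holds one sample of weight $1/2$. Its input consists of the index $k$ and the client's sets, and its label is $c_k=(-1)^k$. The network outputs $-c_k(\Lambda+f_k(w))$ for a large public offset $\Lambda$. With the logistic loss,

$$F=\tfrac12\operatorname{sp}(\Lambda+f_1)+\tfrac12\operatorname{sp}(\Lambda+f_2).$$

Because $\operatorname{sp}$ is increasing and $1$-Lipschitz, the initial gap is at most $\Delta/2$. For large $\Lambda$,

$$\big\|\nabla F-\tfrac12\nabla(f_1+f_2)\big\|\le Ge^{\Delta/2-\Lambda}\le\varepsilon.$$

Thus every $\varepsilon$-stationary $w$ satisfies $\|\nabla\varphi(w/t)\|\le\gamma^3$.

*Reduction.* We use the planted-element idea of Raz and Wigderson [24]. Split a disjointness instance on $n(Q-1)$ elements into $n$ equal blocks. Add to each block a new element held by both parties. Relabel each block by an independent public uniform bijection onto $[Q]$.

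Run the protocol, with client 1 simulating the server. In the rescaled output, client 1 decodes each $y_j$ to the codeword within distance less than $1/2$, if there is one. With $O(n\log Q)$ further bits, the parties check whether some decoded element is common and not planted. They accept exactly in that case.

Disjoint inputs are never accepted. Suppose that the inputs meet in block $k$. When the protocol succeeds, the claim shows that $y_k$ decodes to one of the two common elements of that block. Given the relabeled sets and the protocol's coins, each of the two is equally likely to be the planted one. The parties therefore accept with probability at least $1/3$.

Three repetitions have error at most $8/27<1/3$. Hence the protocol's cost $B$ satisfies $3B+O(n\log Q)=\Omega(nQ)$. For large $p$, this gives $B=\Omega(p\tau)$. ∎

### E. Proof of Theorem 4

Let $n=C-1$, $g=G/2$ and $f(w,x)=\langle w,x\rangle$. Each class has one sample, so $\beta=\sigma=0$. With $e_c$ the standard basis vectors:

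- class $1$ has weight $1/2$, input $(g/n)e_1$ and loss $H_1(u-2\sqrt\Delta)$;
- class $c\ge2$ has weight $1/(2n)$, input $g(e_c-e_{c-1})$ and loss $H_1(u)$.

Assumptions 1–3 hold with $w^0=0$. One client holds the odd classes and the other holds the even classes.

If $w$ is supported on the first $j$ coordinates, only class $j+1$ can produce a gradient outside them, and only in coordinate $j+1$. Consecutive classes belong to different clients. A zero-respecting method therefore gains at most one coordinate per round. After fewer than $C$ rounds, its output has $w_C=0$.

Let $r_1=gw_1/n-2\sqrt\Delta$, and $r_c=g(w_c-w_{c-1})$ for $c\ge2$. Put $\lambda_c=H_1'(r_c)$ and $\lambda_{C+1}=0$. Then

$$\partial_cF=\frac g{2n}(\lambda_c-\lambda_{c+1}).$$

If $w_C=0$, then $r_1+\frac1n\sum_{c\ge2}r_c=-2\sqrt\Delta$. So some $r_c\le-\sqrt\Delta$. Since $\Delta\le1$, also $\lambda_c\le-\sqrt\Delta$. Telescoping and Cauchy–Schwarz give

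$$\|\nabla F(w)\|\ge\frac{g\sqrt\Delta}{2n\sqrt C}>\frac{G\sqrt\Delta}{4C^{3/2}}\ge\varepsilon.$$

Finally, $G^2\Delta/\varepsilon^2=O(C^3)$, so Theorem 1 gives $O(\log C)$ model exchanges for FedProbe. ∎
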